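\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PN}{\widehat{\mathbb{P}}_N}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\title{Distributionally Robust Control with Learned Norms:\\
A Rate-Optimal 1-Wasserstein Radius under Light Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Wasserstein distributionally robust control (DRC), the transport metric can be learned from the same $N$ samples that define the center of the ambiguity set. Wu, Ning and Shi guarantee coverage for a learned matrix $\Lambda$ by multiplying the isotropic radius by the largest eigenvalue of $\Lambda$. However, their set contains the isotropic ball, and in dimension $m\ge3$ its radius decays like $N^{-1/m}$ whatever metric is learned. We determine the smallest valid radius up to universal constants, for the Wasserstein distance of order one, i.i.d.\ samples, and disturbances whose Euclidean norm has a light tail of known scale $R$. At confidence $1-\beta$ with $e^{-N}\le\beta\le1/8$, it is of order
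\[
R\left[\max_{k\le m}\Big(\frac{\sigma_1\cdots\sigma_k}{N}\Big)^{1/k}
+\sqrt{\frac{\sigma_1\sigma_2\log N}{N}}+\sigma_1\sqrt{\frac{\log(1/\beta)}{N}}\right],
\]
where $\sigma_1\ge\sigma_2\ge\cdots$ are the eigenvalues of $\Lambda$. This radius is valid for all $\Lambda$ simultaneously. In the worst case over the light-tailed class, no estimator improves on it by more than a universal factor, even if $\Lambda$ is fixed in advance. Furthermore, the result extends to all norms at once, with a packing radius in place of the first term. If the tail is measured in a non-Euclidean norm, the worst-case factor lost through learning is of the order of the type 2 constant of that norm.
\end{abstract}

\section{Introduction}

A stochastic controller is usually designed from a finite record of disturbances. Wasserstein distributionally robust control (DRC) accounts for the sampling error by optimizing against every distribution in a ball around the empirical one. If the ball contains the true distribution, the robust cost and constraints certify the true ones \cite{MEK}. The radius is commonly taken from the inequality of Fournier and Guillin \cite{FG}. With $N$ samples in dimension $m\ge3$, it is of order $N^{-1/m}$.

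To reduce conservatism, several authors learn the transport cost from data. Blanchet et al.\ \cite{BKZM} do so by metric learning, and Xu, Wood and Yang \cite{XWY} calibrate a data-adaptive geometry asymptotically for principal component analysis. Ohnemus et al.\ \cite{OFZL} train the cost end to end. They enforce coverage by a bootstrap and name the lack of a coverage guarantee as a key limitation. Wu, Ning and Shi \cite{WNS} learn a cost $\|\Lambda(\cdot)\|$ from closed-loop performance. Their finite-sample guarantee \cite[Theorem~1]{WNS} is the result that we improve. It obtains coverage by enlarging the anisotropic ball until it contains the isotropic one.

Much more is known when the metric is fixed. Covering numbers control the empirical Wasserstein distance \cite{Dudley,WB}, the plane has an additional factor $\sqrt{\log N}$ \cite{AKT,Tal}, and Lei \cite{Lei} found the rates for ellipsoids with polynomially or exponentially decaying axes. Bounds that are uniform over a family of metrics mostly concern projections of a given rank $k$ \cite{NWR,Lin,BM}. The closest work is that of Boedihardjo \cite{Boe}. His dimension-free bounds have orders $N^{-1/2}$, $N^{-1/2}\log N$ and $N^{-1/k}$ for $k=1$, $k=2$ and $k\ge3$, with constants depending on $k$. In learning theory, Magen and Shamir \cite{MS} bound the complexity of Lipschitz functions composed with matrices of bounded Frobenius norm.

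These results leave two gaps. The fixed-metric bounds do not apply to a metric trained on the sample. The uniform bounds describe a metric by a single parameter, such as its rank, and so do not give each metric the radius it would have had if it had been fixed.

Closing these gaps raises two challenges. Firstly, the set of all norms is not a finite-dimensional family, and even for quadratic norms a direct union bound brings back the dimension $m$. Secondly, the entropy integral loses a factor $\sqrt{\log N}$ for nearly planar metrics. The sharp planar argument must therefore work for a plane chosen after seeing the data.

In this paper, we meet both challenges by approximating all the relevant Lipschitz functions from one small collection of linear spaces. Throughout, the Wasserstein distance has order one and the samples are i.i.d. Our contributions are the following.
\begin{itemize}
\item Under a light-tail bound on the Euclidean norm, we give a radius in terms of the spectrum of $\Lambda$ that is valid for all $\Lambda$ at once. For each $\Lambda$ it is optimal over the light-tailed class up to a universal factor (Theorem~\ref{thm:main}).
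\item We extend both bounds to all seminorms. The upper bound in expectation needs only slightly more than two moments. For tails measured in a general norm it carries the type 2 constant of that norm, and this factor is necessary (Theorems~\ref{thm:exp}--\ref{thm:lower}).
\item For laws on the Euclidean unit ball and orthogonal projections, this lowers the rank-two bound of \cite{Boe} to the sharp order $\sqrt{\log N/N}$. For rank $k\ge3$ it gives $CN^{-1/k}$ with $C$ independent of $k$ and $m$.
\end{itemize}

\textbf{Notation:}
We write $\|\cdot\|$ for the Euclidean norm and $\mathbb S^m_{++}$ for the positive definite $m\times m$ matrices. The letters $C$ and $c$ stand for positive universal constants that may change from line to line. A dyadic integer is one of $1,2,4,\dots$, and $\gamma_1,\gamma_2,\dots$ are independent standard Gaussian variables. The set of nonzero seminorms on $\R^m$ is $\mathcal Q$. For $q\in\mathcal Q$, the class $\Lip(q)$ consists of the functions with $f(0)=0$ and $|f(x)-f(y)|\le q(x-y)$. For a compact set $L$ and a seminorm $p$, the packing radius is
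\[
e_n(L,p):=\max_{x_0,\dots,x_n\in L}\ \min_{i\ne j}p(x_i-x_j).
\]
A maximal subset of $L$ with pairwise distances greater than $e_n(L,p)$ has at most $n$ points and is an $e_n(L,p)$-net of $L$.

\section{Problem Formulation}

\subsection{System dynamics and constraints}

As in \cite{WNS}, the system is $x_{t+1}=Ax_t+Bu_t+w_t$ over a horizon $T$. The stacked disturbance $\w\in\R^m$, $m=n_xT$, has an unknown law $\PP$. We observe i.i.d.\ samples $\w^1,\dots,\w^N$ with empirical distribution $\PN$. The stacked input is a causal affine policy $\mathbf u=\mathbf M\w+\mathbf v$. Once $x_0$, $\mathbf M$ and $\mathbf v$ are given, the cost $h$ and the constraint function $g$ are maxima of finitely many affine functions of $\w$. We denote the slopes of $h$ by $\alpha_j$.

\begin{definition}[Wasserstein distance of a seminorm]
For $q\in\mathcal Q$ and laws with finite first moments, $d_W^q(\PP,\QQ)$ is the infimum of $\E\,q(z-\tilde z)$ over all couplings of $z\sim\PP$ and $\tilde z\sim\QQ$. We write $d_W^\Lambda$ when $q=\|\Lambda(\cdot)\|$ and $d_W$ when $\Lambda=I$. The closed $d_W^\Lambda$-ball of radius $\varepsilon$ around $\PN$ is $\mathbb B^\Lambda_\varepsilon(\PN)$.
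\end{definition}

Kantorovich--Rubinstein duality gives
\begin{equation}\label{eq:KR}
d_W^q(\PP,\QQ)=\sup_{f\in\Lip(q)}\int f\,d(\PP-\QQ).
\end{equation}
Given a radius $\varepsilon(\Lambda)$, the controller solves
\begin{equation}\label{eq:DRC}
\min_{\mathbf M,\mathbf v}\ \sup_{\QQ\in\mathbb B^\Lambda_{\varepsilon(\Lambda)}(\PN)}\E_\QQ[h]
\qquad\text{s.t.}\qquad
\sup_{\QQ\in\mathbb B^\Lambda_{\varepsilon(\Lambda)}(\PN)}\mathrm{CVaR}^{\QQ}_{1-\eta}(g)\le0 ,
\end{equation}
where CVaR is the conditional value-at-risk.

\subsection{The existing radius adjustment}

Let $\varepsilon$ be a valid isotropic radius. Theorem~1 of \cite{WNS} takes $\varepsilon(\Lambda)=\sigma_{\max}(\Lambda)\varepsilon$. The concentration inequality and the conic reformulation used there are those of order one, which is the order studied here. Since $d_W^\Lambda\le\sigma_{\max}(\Lambda)d_W$,
\begin{equation}\label{eq:incl}
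\mathbb B^I_\varepsilon(\PN)\subseteq\mathbb B^\Lambda_{\sigma_{\max}(\Lambda)\varepsilon}(\PN)
\qquad\text{for every }\Lambda.
\end{equation}
This inclusion proves coverage for a learned $\Lambda$. It also shows that no $\Lambda$ can lower the value of \eqref{eq:DRC}, or enlarge its feasible set, relative to $\Lambda=I$. We therefore ask how small $\varepsilon(\Lambda)$ can be when $\Lambda$ may depend on the sample in any way.

\section{The Proposed Radius Adjustment}

This section states the guarantee for matrix metrics and its consequence for the controller.

\subsection{Anisotropic ambiguity set with optimal finite-sample guarantee}

\begin{assumption}[Light tail]\label{ass:tail}
For given $a\ge1$ and $R>0$, the law $\PP$ satisfies $\E\exp\big((\|\w\|/R)^a\big)\le2$.
\end{assumption}

This is the light-tail condition of \cite{WNS,MEK} with its scale made explicit. If $\mathcal E=\E e^{b\|\w\|^a}$ is finite, then Jensen's inequality gives Assumption~\ref{ass:tail} with $R^a=\max\{1,\log_2\mathcal E\}/b$.

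Put $\phi_a(x)=\sqrt x$ for $x\le1$ and $\phi_a(x)=x^{1/a}$ for $x>1$. For $\Lambda\in\mathbb S^m_{++}$ with eigenvalues $\sigma_1\ge\dots\ge\sigma_m$, and with $\sigma_2=0$ if $m=1$, define
\begin{equation}\label{eq:r}
r(\Lambda):=\max_{1\le k\le m}\Big(\frac{\sigma_1\cdots\sigma_k}{N}\Big)^{1/k}
+\sqrt{\frac{\sigma_1\sigma_2\log N}{N}}
+\sigma_1\,\phi_a\Big(\frac{\log(1/\beta)}{N}\Big).
\end{equation}

\begin{theorem}[Optimal finite-sample guarantee]\label{thm:main}
There are universal constants $C_0,c_0>0$ such that the following hold for all $m,N\ge1$, $a\ge1$, $R>0$ and $0<\beta\le1/8$.
\begin{enumerate}
\item[(i)] Let $\varepsilon(\Lambda)=C_0R\,r(\Lambda)$. Under Assumption~\ref{ass:tail},
\[
\PP^N\Big\{\PP\in\mathbb B^\Lambda_{\varepsilon(\Lambda)}(\PN)\ \text{ for all }\Lambda\in\mathbb S^m_{++}\Big\}\ge1-\beta .
\]
\item[(ii)] For each fixed $\Lambda$, some $\PP$ satisfying Assumption~\ref{ass:tail} has
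\[
\PP^N\big\{d_W^\Lambda(\PP,\PN)>c_0R\,r(\Lambda)\big\}>\beta .
\]
If $\beta\ge e^{-N}$, such a $\PP$ also exists for any given estimator in place of $\PN$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}, which uses the results of Section~\ref{sec:theory}.
\end{proof}

Part (i) applies to the output of any training procedure. Part (ii) shows that fixing the metric beforehand would save at most a universal factor. By (ii), an isotropic radius valid under Assumption~\ref{ass:tail} is at least $c_0R\,r(I)$. Since $r(\Lambda)\le\sigma_1r(I)$, the new radius never exceeds the one in \eqref{eq:incl} by more than the factor $C_0/c_0$. Section~\ref{sec:case} shows that it can be smaller by a power of $N$.

\begin{remark}\label{rem:scope}
We do not compute $C_0$, and the value produced by the proof is large. Optimality refers to the worst case over all laws satisfying Assumption~\ref{ass:tail}. Like \cite[Theorem~1]{WNS}, part (i) does not use independence of the disturbances across time, and part (ii) makes no claim about that smaller class.
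\end{remark}

\subsection{Anisotropic Wasserstein DRC with the new radius}

The radius enters the conic reformulation of \eqref{eq:DRC} only as a scalar coefficient \cite{MEK,WNS}, so that program keeps its form. The sensitivity analysis of \cite{WNS} uses convexity of the radius in $\Lambda^{-1}$, and this property is retained too.

\begin{proposition}\label{prop:control}
The radius $\varepsilon(\Lambda)$ of Theorem~\ref{thm:main} is convex in $\Lambda^{-1}$. On the event in Theorem~\ref{thm:main}(i), for every $\Lambda$, every $x_0$ and every policy feasible in \eqref{eq:DRC}, we have $\mathrm{CVaR}^\PP_{1-\eta}(g)\le0$ and
\[
0\le\sup_{\QQ\in\mathbb B^\Lambda_{\varepsilon(\Lambda)}(\PN)}\E_\QQ[h]-\E_\PP[h]
\le2\varepsilon(\Lambda)\max_j\|\Lambda^{-1}\alpha_j\|.
\]
\end{proposition}
\begin{proof}
By eigenvalue interlacing, $(\sigma_1\cdots\sigma_k)^{-1/k}$ is the minimum of $\det(V^\top\Lambda^{-1}V)^{1/k}$ over the $m\times k$ matrices $V$ with orthonormal columns. It is positive and concave in $\Lambda^{-1}$, so its reciprocal is convex. Formula \eqref{eq:r} combines these reciprocals by maxima and nonnegative sums. On the stated event the ball contains $\PP$. Its diameter is at most $2\varepsilon(\Lambda)$, and $h$ is Lipschitz for $\|\Lambda(\cdot)\|$ with constant $\max_j\|\Lambda^{-1}\alpha_j\|$. The remaining claims follow from \eqref{eq:KR}.
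\end{proof}

\section{Theoretical Analysis}\label{sec:theory}

We now let the transport cost be any $q\in\mathcal Q$. We also let the size of the disturbance be measured in any fixed norm $\|\cdot\|_K$ with unit ball $K$, which covers disturbances confined to a box. Let $K^\circ$ be the set of linear functionals bounded by $1$ on $K$. The Gaussian type 2 constant $\kappa$ is the least number such that
\[
\E\Big\|\sum_i\gamma_ix_i\Big\|_K\le\kappa\Big(\sum_i\|x_i\|_K^2\Big)^{1/2}
\]
for all finite families $(x_i)$. Always $\kappa\ge\sqrt{2/\pi}$. For an ellipsoid $\kappa\le1$, and for a box $\kappa$ is of order $\sqrt{\log(2m)}$.

\begin{definition}[Radius of a seminorm]
For $q\in\mathcal Q$, let $e_n(q)=e_n(K,q)$, $\sigma_1(q)=\max_Kq$ and $\sigma_2(q)=\inf_E\max_{K\cap E}q$, where $E$ ranges over linear hyperplanes. Define
\[
\rho_N(q):=e_N(q)+\sqrt{\frac{\sigma_1(q)\sigma_2(q)\log N}{N}}+\frac{\sigma_1(q)}{\sqrt N}.
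\]
\end{definition}

We omit the argument $q$ when it is clear. We first give three deterministic lemmas, then the upper bounds, and finally the lower bound.

\subsection{Approximation properties}

A general seminorm has no eigenvectors. We replace them by a greedy construction that is standard in the theory of $s$-numbers \cite{Pietsch}. Let $E_1=\R^m$. Given $E_j$, let $v_j$ maximize $q$ on $K\cap E_j$ and put $s_j=q(v_j)$. If $s_j>0$, the Hahn--Banach theorem gives a linear functional $\theta_j$ on $E_j$ with $\theta_j(v_j)=1$ and $s_j|\theta_j|\le q$. If $s_j=0$, take $v_j=0$ and $\theta_j=0$. In both cases put $E_{j+1}=\ker\theta_j$. Then $s_1\ge s_2\ge\cdots$, and
\begin{equation}\label{eq:greedy}
s_j|\theta_j(x)|\le q(x)\le s_j\|x\|_K,\qquad|\theta_j(x)|\le\|x\|_K\qquad(x\in E_j).
\end{equation}
Set $\varphi_1=\theta_1$ and $\varphi_2(x)=\frac12\theta_2(x-\varphi_1(x)v_1)$. Both belong to $K^\circ$, and
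\begin{equation}\label{eq:decomp}
x=\varphi_1(x)v_1+2\varphi_2(x)v_2+\Pi x,\qquad\Pi x\in E_3,\qquad\|\Pi x\|_K\le4\|x\|_K,
\end{equation}
where $\Pi$ is linear.

\begin{lemma}\label{lem:pack}
Let $q\in\mathcal Q$ and let $1\le n\le N$ be integers.
\begin{enumerate}
\item[(a)] $q(\sum_{j\le3}t_jv_j)\ge\frac14\max_{j\le3}s_j|t_j|$ for all real $t_j$. Also $s_1=\sigma_1$ and $\sigma_2\le s_2\le8\sigma_2$.
\item[(b)] $e_n\ge2s_1/n$, $\ e_n\ge\frac1{12}(s_1s_2s_3/n)^{1/3}$, and $e_n\ge s_k/9$ for $k=9(\lfloor n^{1/9}\rfloor+1)$.
\item[(c)] $\sqrt n\,\rho_n\le C\sqrt N\rho_N$. If $ns_3^2>s_1s_2$, then $e_n\le C(N/n)^{1/3}e_N$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pack}.
\end{proof}

By (b), only about $n^{1/9}$ directions matter at the resolution $e_n$. The next lemma shows that in this dimension $e^{Cn}$ partitions serve all seminorms. Its proof combines multistage quantization \cite{GG}, the selection rule of Yatracos \cite{Yat}, and sums of separated sets as in \cite{AMS}.

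\begin{lemma}\label{lem:quant}
Let $n\ge1$ and $1\le d\le18n^{1/9}$. There is a family of at most $e^{Cn}$ partitions of $[-1,1]^d$, each with at most $n$ cells, with the following property. Let $L\subseteq[-1,1]^d$ be nonempty, compact, convex and symmetric, and let $p\le8\|\cdot\|_1$ be a seminorm. Then there is a map $\chi:[-1,1]^d\to\R^d$, constant on the cells of one of these partitions, such that
\[
p(y-\chi(y))\le C\big(e_n(L,p)+1/n+\dist_p(y,L)\big)\qquad\text{for all }y\in[-1,1]^d .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:quant}.
\end{proof}

In the planar regime, piecewise constant functions would give $\log N$ instead of $\sqrt{\log N}$. We use piecewise affine functions on adaptive partitions in the manner of Birman and Solomyak \cite{BS}, together with Dorronsoro's estimate \cite{Dor}. The approximation must be stable under a change of its argument, because the plane itself will be approximated.

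\begin{lemma}\label{lem:plane}
For each dyadic $n$ there is a family of at most $e^{Cn}$ partitions of $[-1,1]^2$, each with at most $Cn$ cells, with the following property. Let $0\le s\le1$, let $\nu$ be a finitely supported probability measure on $[-1,1]\times[-s,s]$, and let $F:\R^2\to\R$ be $1$-Lipschitz. Then there are functions $F_n$, affine on the cells of a partition from the $n$th family, and functions $\Gamma_n\ge0$ such that
\begin{gather}
|F(y)-F_n(y')|\le\Gamma_n(y)+C\|y-y'\|\qquad(y\in\operatorname{supp}\nu,\ y'\in[-1,1]^2),\label{eq:stable}\\
\sum_{n\le N\text{ dyadic}}\sqrt n\,\|\Gamma_n\|_{L^2(\nu)}\le C\big(1+\sqrt{s\log N}\big)\qquad(N\ge1).\label{eq:planesum}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:plane}.
\end{proof}

\subsection{Simultaneous coverage for all seminorms}

Let $J(\PP)=\int_0^\infty\sqrt{\PP\{\|\w\|_K>t\}}\,dt$. This is finite whenever a moment of order greater than two is finite.

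\begin{theorem}\label{thm:exp}
For every norm $\|\cdot\|_K$, every $\PP$ with $J(\PP)<\infty$ and every $N\ge1$,
\begin{equation}\label{eq:exp}
\E\sup_{q\in\mathcal Q}\frac{d_W^q(\PP,\PN)}{\rho_N(q)}\le C\kappa\,J(\PP).
\end{equation}
For a fixed $q$ we have $\E\,d_W^q(\PP,\PN)\le CJ(\PP)\rho_N(q)$. The factor $\kappa$ in \eqref{eq:exp} is necessary: for every $K$ there is a $\PP$ with $J(\PP)=1$ for which the left side has limit inferior at least $\kappa/6$ as $N\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

To pass to high probability, let $\mathcal P_{a,R}$ be the class of laws with $\E\exp((\|\w\|_K/R)^a)\le2$.

\begin{theorem}\label{thm:prob}
Let $a\ge1$, $\PP\in\mathcal P_{a,R}$ and $0<\beta<1$. With probability at least $1-\beta$,
\[
d_W^q(\PP,\PN)\le CR\Big[\kappa\,\rho_N(q)+\sigma_1(q)\,\phi_a\Big(\frac{\log(1/\beta)}N\Big)\Big]\qquad\text{for all }q\in\mathcal Q .
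\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:prob}.
\end{proof}

\subsection{Optimality of the radius}

For Euclidean $K$, the following bound matches Theorem~\ref{thm:prob} at every seminorm.

\begin{theorem}\label{thm:lower}
Let $q\in\mathcal Q$, $a\ge1$, $R>0$ and $0<\beta\le1/8$. Let $\widetilde\PP$ be any estimator of $\PP$ if $\beta\ge e^{-N}$, and let $\widetilde\PP=\PN$ otherwise. Then some $\PP\in\mathcal P_{a,R}$ satisfies
\[
\PP^N\Big\{d_W^q(\PP,\widetilde\PP)>cR\Big[\rho_N(q)+\sigma_1(q)\,\phi_a\Big(\frac{\log(1/\beta)}N\Big)\Big]\Big\}>\beta .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Some restriction on the estimator is needed for very small $\beta$, because the constant estimator $\delta_0$ always has error at most $R\sigma_1$.

\begin{remark}
The upper bounds do not extend to all nonlinear metrics. Let $\PP$ be uniform on the Euclidean unit ball, with $m\ge3$. For each fixed $1$-Lipschitz $f$, the cost $|f(x)-f(y)|$ gives a one-dimensional problem with expected error at most $CN^{-1/2}$. The supremum of these errors over $f$ is at least $d_W(\PP,\PN)\ge cN^{-1/m}$.
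\end{remark}

\section{Case Study}\label{sec:case}

We evaluate the radius analytically for Euclidean $K$, $R=1$, fixed $\beta\le1/8$ and $N\ge3$. In this section the constants may depend on $\beta$.

\subsection{Matrix metrics}

Table~\ref{tab} lists the order of \eqref{eq:r} for several spectra with $\sigma_1=1$. The eigenvectors may depend on the data. In every row, the radius of \cite{WNS} is at least $c_0N^{-1/m}$. For a fixed $\Lambda$, rates of the kind in the last two rows are due to Lei \cite{Lei}.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Spectrum of $\Lambda$ & Order of $r(\Lambda)$\\
\midrule
$\sigma_1=1$, the others $1/N$ & $N^{-1/2}$\\
$\sigma_1=\sigma_2=1$, the others $1/N$ & $\sqrt{\log N/N}$\\
$\sigma_1=\dots=\sigma_k=1$ with $k\ge3$, the others $1/N$ & $N^{-1/k}$\\
$\sigma_j=e^{1-j}$, $m\ge2\log N$ & $\exp(-\sqrt{2\log N})$\\
$\sigma_j=1/j$, $m\ge2\log N$ & $1/\log N$\\
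\bottomrule
\end{tabular}
\caption{Optimal radii, with constants independent of $m$ and $k$.}\label{tab}
\end{table}

With unrestricted support, the worst-case cost in \eqref{eq:DRC} exceeds the empirical cost by exactly $\varepsilon(\Lambda)\max_j\|\Lambda^{-1}\alpha_j\|$ \cite{MEK}. With the radius of \cite{WNS}, this margin is at least $c_0N^{-1/m}\max_j\|\alpha_j\|$ for every $\Lambda$. Suppose that, under a policy computed from the data, the slopes of $h$ and $g$ lie in a subspace of dimension $k\ge3$. Take it as the leading eigenspace in the third row of Table~\ref{tab}. The margin is then at most $CN^{-1/k}\max_j\|\alpha_j\|$, and the ball still contains $\PP$ with probability at least $1-\beta$.

\subsection{A non-quadratic metric}

The result for general norms cannot be obtained by bounding a norm with a quadratic one. Let $q=\|\cdot\|_\infty$ and $\delta^2=\log(2m+1)/\log N$. Rounding the coordinates of $x/\delta$ toward zero, for $x\in K$, gives an integer vector of $\ell_1$-norm at most $\delta^{-2}$. There are at most $(2m+1)^{1/\delta^2}=N$ such vectors, so $e_N(q)\le2\delta$.

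On the other hand, $\|\Lambda(\cdot)\|\ge q$ forces $\operatorname{tr}\Lambda^{-2}\le m$. Hence $\det\Lambda\ge1$ and $r(\Lambda)\ge N^{-1/m}$. For $m=\lceil\log N\rceil$ we thus have $\rho_N(q)\to0$, while every such $\Lambda$ has $r(\Lambda)\ge1/e$.

\section{Conclusion}

For i.i.d.\ samples with a light-tailed Euclidean norm, we determined the smallest radius of a 1-Wasserstein ambiguity set for every norm, up to universal constants. The same radius is valid for all norms at once, so the metric can be trained on the sample at the cost of a constant factor. Constants small enough for practical calibration, and Wasserstein distances of higher order, are not addressed here.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $K$ be the Euclidean ball and $q=\|\Lambda(\cdot)\|$. Then $\kappa\le1$, and by the Courant--Fischer theorem $\sigma_1(q),\sigma_2(q)$ are the two largest eigenvalues of $\Lambda$. Let $\delta$ be the first term of \eqref{eq:r}. We recall the classical volume argument (see \cite{GKS}) for
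\[
\delta\le e_N(q)\le6\delta .
\]

The ellipsoid $\Lambda K$ is covered by $N$ Euclidean balls of radius $e_N$. Projecting onto its first $k$ axes and comparing volumes gives $Ne_N^k\ge\sigma_1\cdots\sigma_k$, which is the lower bound.

For the upper bound, let $k$ be the number of eigenvalues greater than $2\delta$. If $k=0$, then $e_N\le2\sigma_1\le4\delta$. Otherwise let $L$ be the projection of $\Lambda K$ onto its first $k$ axes. Balls of radius $2\delta$ centered in $L$ lie in $2L$, so at most $\sigma_1\cdots\sigma_k/\delta^k\le N$ of them can be disjoint. Among $N+1$ points of $\Lambda K$, two therefore have projections within $4\delta$. Their remaining components are also within $4\delta$, so $e_N\le4\sqrt2\,\delta$.

Finally, $\phi_a(\log(1/\beta)/N)\ge N^{-1/2}$ for $\beta\le1/8$. Parts (i) and (ii) now follow from Theorems~\ref{thm:prob} and~\ref{thm:lower}. \qed

\section{Proof of Lemma \ref{lem:pack}}\label{app:pack}

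By \eqref{eq:greedy}, every finite sum satisfies
\begin{equation}\label{eq:tri}
q\Big(\sum_{i\ge j}t_iv_i\Big)\ge s_j|t_j| .
\end{equation}

(a) By \eqref{eq:tri} and the triangle inequality, deleting the first term of such a sum at most doubles its seminorm. Thus $s_j|t_j|\le2^{j-1}q(\sum_{i\le3}t_iv_i)$ for $j\le3$. The relations $s_1=\sigma_1$ and $\sigma_2\le s_2$ hold by definition. If $s_2>0$, every hyperplane contains a vector $x=t_1v_1+t_2v_2$ with $\|x\|_K=1$. Then $|t_1|+|t_2|\ge1$, so $q(x)\ge s_2/8$.

(b) For the first bound, take $n+1$ equally spaced points on the segment $[-v_1,v_1]$.

For the second, assume $s_3>0$ and put $\delta=\frac13(s_1s_2s_3/n)^{1/3}$. The points $\sum_{j\le3}t_jv_j$ with $t_j\in(\delta/s_j)\mathbb Z\cap[0,\frac13]$ lie in $K$ and are $\delta/4$-separated. There are more than $\prod_j s_j/(3\delta)=n$ of them.

For the third, take the points $\frac19\sum_{j\in S}v_j$, where $S\subseteq\{1,\dots,k\}$ has nine elements. There are $\binom k9\ge(k/9)^9>n$ choices of $S$. They are $s_k/9$-separated, by \eqref{eq:tri} at the first index where two sets differ.

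(c) Put $\delta=\min\{e_n,s_3\}$ and $l=\lceil(N/n)^{1/3}\rceil$. We first show that $\delta\le48\,l\,e_N$, and may assume $\delta>0$. The grid
\[
G=\Big\{\sum_{j\le3}\frac{\delta\,i_j}{12\,l\,s_j}\,v_j:\ i_j\in\{0,\dots,l-1\}\Big\}
\]
lies in $K/4$, has $q$-diameter at most $\delta/4$, and is $\delta/(48l)$-separated. Let $x_0,\dots,x_n\in K$ be $e_n$-separated. The sets $x_i/2+G$ lie in $K$ and are at mutual distance at least $\delta/4$. Together they contain $(n+1)l^3>N$ points, which proves the claim.

Next put $n_2=\max\{1,\lfloor\sqrt{ns_2/s_1}\rfloor\}$ and $n_1=\lfloor n/n_2\rfloor$. Cut $[-s_1,s_1]\times[-s_2,s_2]$ into $n_1\times n_2$ equal cells. Their sides are at most $4(\sqrt{s_1s_2/n}+s_1/n)$. The map $(s_1\varphi_1,s_2\varphi_2)$ sends two of the $x_i$ to the same cell, so \eqref{eq:decomp} gives
\[
e_n\le8s_3+C\big(\sqrt{s_1s_2/n}+s_1/n\big).
\]
This remains true with $\delta$ in place of $s_3$, since it is trivial when $\delta=e_n$. Hence
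\begin{equation}\label{eq:reg}
e_n\le C\big[(N/n)^{1/3}e_N+\sqrt{s_1s_2/n}+s_1/n\big].
\end{equation}
In particular $\sqrt n\,e_n\le C(\sqrt Ne_N+s_1)$, which gives $\sqrt n\rho_n\le C\sqrt N\rho_N$. If $ns_3^2>s_1s_2$, then $n>s_1/s_2$, and (b) applied to $N$ yields
\[
s_1/n\le\sqrt{s_1s_2/n}\le(s_1s_2s_3/n)^{1/3}\le12(N/n)^{1/3}e_N .
\]
Inserting this in \eqref{eq:reg} completes the proof. \qed

\section{Proof of Lemma \ref{lem:quant}}\label{app:quant}

All distances in this proof are measured with $p$. Put $M=\lfloor n^{1/3}\rfloor$ and $D_1=L$. For $j=1,2,3$, let $\delta_j=e_M(D_j,p)$, let $Z_j$ be a list of $M$ points of $D_j$ forming a $\delta_j$-net, with repetitions allowed, and put
\[
D_{j+1}=\{y\in2^jL:\ p(y)\le3\delta_j+2/n\}.
\]

\emph{Step 1: the last net is fine.} We claim that
\begin{equation}\label{eq:delta3}
\delta_3\le C\big(e_n(L,p)+1/n\big).
\end{equation}
Since $\delta_{j+1}\le\diam D_{j+1}\le6\delta_j+4/n$, we have $\delta_3\le C(\min_j\delta_j+1/n)$. We may therefore assume that all $\delta_j>1/n$. Then $\diam D_i\le10^{i-j}\delta_j$ for $i>j$.

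Choose $\delta_j$-separated sets $S_j\subseteq D_j$ of size $M+1$. The sums $\sum_{j\le3}40^{-j}y_j$ with $y_j\in S_j$ lie in $L$. Two sums whose terms first differ at index $j$ are at distance at least $40^{-j}\delta_j(1-\frac14-\frac1{16})$. There are $(M+1)^3>n$ sums, so $\min_j\delta_j\le2\cdot40^3e_n(L,p)$. This proves \eqref{eq:delta3}.

\emph{Step 2: the partition.} For each pair $z,z'\in Z_j$, choose a linear functional $\theta$ with $|\theta|\le p$ and $\theta(z-z')=p(z-z')$. Let $\Theta_j$ be the list of these $M^2$ functionals, and put $p_j=\max_{\theta\in\Theta_j}|\theta|$. Then $p_j\le p$, with equality on $Z_j-Z_j$.

The coordinates of all members of $Z_j$ and $\Theta_j$ lie in $[-8,8]$. Round them to multiples of $1/(40dn)$ and mark the rounded objects by hats. Given $y\in[-1,1]^d$, choose $z_1,z_2,z_3$ in turn, taking for $z_j$ the first entry $z$ of $Z_j$ that minimizes
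\begin{equation}\label{eq:rule}
\max_{\theta\in\Theta_j}\big|\hat\theta(y-\hat z_1-\dots-\hat z_{j-1}-\hat z)\big| .
\end{equation}
The three list positions define a partition with at most $M^3\le n$ cells, and $\chi(y)=z_1+z_2+z_3$ is constant on each cell.

The partition is determined by the rounded lists. These consist of at most $6M^2d$ numbers, each with at most $Cdn$ possible values. As $L$ and $p$ vary, at most $\exp(Cn^{7/9}\log(Cn))\le e^{C'n}$ partitions arise, with $C'$ universal.

\emph{Step 3: the error.} Put $r_j=y-z_1-\dots-z_{j-1}$ and $\zeta_j=\dist_p(r_j,D_j)$. For $z\in Z_j$ we have $\|r_j-z\|_\infty\le8$, so \eqref{eq:rule} differs from $p_j(r_j-z)$ by at most $1/n$. Choose $z^*\in Z_j$ with $p(r_j-z^*)\le\delta_j+\zeta_j$. Then $p_j(r_j-z_j)\le p_j(r_j-z^*)+2/n$, and hence
\begin{equation}\label{eq:yat}
p(r_{j+1})\le p(r_j-z^*)+p_j(z^*-z_j)\le3(\delta_j+\zeta_j)+2/n .
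\end{equation}
Let $r'\in D_j$ satisfy $p(r_j-r')=\zeta_j$. Then $r'-z_j\in2^jL$ and $p(r'-z_j)\le3\delta_j+2/n+4\zeta_j$. Scaling $r'-z_j$ toward the origin brings it into $D_{j+1}$ after a move of at most $4\zeta_j$. Thus $\zeta_{j+1}\le5\zeta_j$.

Now \eqref{eq:yat} with $j=3$ gives $p(y-\chi(y))\le3\delta_3+75\dist_p(y,L)+2/n$. Together with \eqref{eq:delta3}, this proves the lemma. \qed

\section{Proof of Lemma \ref{lem:plane}}\label{app:plane}

Let $Q$ range over the half-open dyadic squares of $\R^2$ with side $b_Q\le1$. Let $Q^*$ be the union of $Q$ and its eight neighbors. Sums over $b$ run over $b=1,\frac12,\frac14,\dots$. Among the squares of side $b$,
\begin{equation}\label{eq:count}
\sum_Q\nu(Q^*)=9,\qquad\#\{Q:\nu(Q^*)>0\}\le C(s/b^2+1/b).
\end{equation}

\emph{Step 1: affine approximation.} Let $\ell_Q$ be the best affine approximation of $F$ in $L^2(Q^*)$, and let $d_Q^2$ be the average of $|F-\ell_Q|^2$ over $Q^*$. Comparison with a constant gives $d_Q\le Cb_Q$. All norms on the affine functions on a unit square are equivalent. By scaling, $\ell_Q$ is therefore $C$-Lipschitz and $|F-\ell_Q|\le Cb_Q$ on $Q^*$. For the same reason, if $Q'$ has side $b_Q/2$ and $(Q')^*\subseteq Q^*$, then
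\begin{equation}\label{eq:tele}
|\ell_Q-\ell_{Q'}|\le C(d_Q+d_{Q'})\quad\text{on }(Q')^* .
\end{equation}

We need Dorronsoro's estimate \cite{Dor}: for every dyadic square $Q_0$,
\begin{equation}\label{eq:dor}
\sum_{Q\subseteq Q_0}d_Q^2\le Cb_{Q_0}^2 .
\end{equation}
Here is a proof. Let $G$ be a $C$-Lipschitz function, supported on a set of area $Cb_{Q_0}^2$, that differs from $F$ by a constant on $Q_0^*$. Let $G_b$ be its Fourier truncation to $\|\xi\|\le1/b$. For $Q\subseteq Q_0$ of side $b$, two applications of Poincar\'e's inequality give
\[
d_Q^2\le Cb^{-2}\int_{Q^*}|G-G_b|^2+Cb^2\int_{Q^*}\|\nabla^2G_b\|^2 .
\]
By Plancherel's theorem, the sum over these squares is at most $C\int|\widehat G(\xi)|^2\min\{b^{-2},b^2\|\xi\|^4\}\,d\xi$. Summing over $b$ gives at most $C\int\|\nabla G\|^2\le Cb_{Q_0}^2$.

\emph{Step 2: the partitions.} Put
\[
\omega_Q=b_Q\sqrt{\nu(Q^*)},\qquad\tau_n=\sqrt s/n+n^{-3/2}.
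\]
Start from the sixteen unit squares tiling $[-2,2)^2$, and split a square into its four children whenever $\omega_Q>\tau_n$. By \eqref{eq:count}, the number of splits is at most
\[
C\sum_b\min\Big\{\frac s{b^2}+\frac1b,\ \frac{b^2}{\tau_n^2}\Big\}\le C\big(\sqrt s/\tau_n+\tau_n^{-2/3}\big)\le Cn .
\]
The $n$th family consists of all partitions obtained with at most this many splits, restricted to $[-1,1]^2$. Each is encoded by one bit per node of its splitting forest, so the family has the required size.

Put $F_n=\ell_Q$ on each final square $Q$, and let
\[
\Gamma_n(y)=\sup\{|F(y)-\ell_Q(y)|:\ y\in Q^*,\ \omega_Q\le\tau_n\}.
\]
Let $y'$ lie in the final square $Q$. If $y\in Q^*$, then \eqref{eq:stable} holds because $\ell_Q$ is $C$-Lipschitz. If $y\notin Q^*$, then $\|y-y'\|\ge b_Q$, and $|F(y)-\ell_Q(y')|\le\|y-y'\|+Cb_Q$ gives \eqref{eq:stable} again.

Write $\Gamma_n\le\Gamma_n'+\Gamma_n''$, where the supremum is restricted to $b_Q>s$ in $\Gamma_n'$ and to $b_Q\le s$ in $\Gamma_n''$. An empty supremum is zero.

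\emph{Step 3: large squares.} By $|F-\ell_Q|\le Cb_Q$ and \eqref{eq:count},
\[
\|\Gamma_n'\|_{L^2(\nu)}^2\le C\sum_{b_Q>s,\ \omega_Q\le\tau_n}\omega_Q^2
\le C\sum_{b>s}\min\{\tau_n^2/b,\ b^2\}\le C\min\{\tau_n^{4/3},\ \tau_n^2/s\}.
\]
If $ns\le1$, then $\tau_n\le2n^{-3/2}$. Otherwise $\tau_n\le2\sqrt s/n$. In both cases $\|\Gamma_n'\|_{L^2(\nu)}\le C/n$, so these terms contribute at most $C$ to \eqref{eq:planesum}.

\emph{Step 4: small squares.} We may assume $s>0$. Let $\mathcal S$ be the set of squares with $b_Q\le s$ and $\nu(Q^*)>0$. Let $y\in Q^*\cap\operatorname{supp}\nu$, where $b_Q\le s$ and $\omega_Q\le\tau_n$.

Each quadrant of $Q^*$ equals $(Q')^*$ for a dyadic square $Q'$ of side $b_Q/2$. Hence there are squares $Q_0=Q,Q_1,Q_2,\dots$ with halving sides and $y\in Q_{i+1}^*\subseteq Q_i^*$. They belong to $\mathcal S$ and satisfy $\omega_{Q_i}\le2^{-i}\tau_n$. Since $\ell_{Q_i}(y)\to F(y)$, \eqref{eq:tele} and the Cauchy--Schwarz inequality give
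\[
|F(y)-\ell_Q(y)|^2\le C\Big(\sum_id_{Q_i}\Big)^2\le C\tau_n^{1/2}\sum_id_{Q_i}^2\,\omega_{Q_i}^{-1/2}.
\]
Enlarge the last sum to all $Q'\in\mathcal S$ with $y\in(Q')^*$ and $\omega_{Q'}\le\tau_n$, and integrate in $y$. This yields
\[
\|\Gamma_n''\|_{L^2(\nu)}^2\le C\tau_n^{1/2}\sum_{Q\in\mathcal S,\ \omega_Q\le\tau_n}d_Q^2\,\nu(Q^*)\,\omega_Q^{-1/2}.
\]
As $\tau_{2n}\le\tau_n/2$, the sum of $\tau_n^{-1/2}$ over the dyadic $n$ with $\tau_n\ge\omega_Q$ is at most $C\omega_Q^{-1/2}$. Therefore
\begin{equation}\label{eq:layer}
\sum_{n\text{ dyadic}}\frac{\|\Gamma_n''\|_{L^2(\nu)}^2}{\tau_n}
\le C\sum_{Q\in\mathcal S}d_Q^2\frac{\sqrt{\nu(Q^*)}}{b_Q}
=C\int_0^\infty\sum_{Q\in\mathcal S_\lambda}d_Q^2\ d\lambda,
\end{equation}
where $\mathcal S_\lambda=\{Q\in\mathcal S:\nu(Q^*)>\lambda^2b_Q^2\}$.

The union of $\mathcal S_\lambda$ lies in $[-3,3]\times[-3s,3s]$, so its area is at most $36s$. By Vitali's covering lemma, it is also covered by the fivefold dilates of a disjoint family of sets $Q^*$ with $Q\in\mathcal S_\lambda$. These sets have total $\nu$-mass at most one, so the area is at most $C/\lambda^2$. Applying \eqref{eq:dor} to the maximal squares of $\mathcal S_\lambda$, which are disjoint, bounds \eqref{eq:layer} by
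\[
C\int_0^\infty\min\{s,\lambda^{-2}\}\,d\lambda\le C\sqrt s .
\]
Finally, $\sum_{n\le N\text{ dyadic}}n\tau_n\le C(1+\sqrt s\log N)$. The Cauchy--Schwarz inequality gives
\[
\sum_{n\le N\text{ dyadic}}\sqrt n\,\|\Gamma_n''\|_{L^2(\nu)}\le C(1+\sqrt s\log N)^{1/2}s^{1/4}\le C\big(1+\sqrt{s\log N}\big),
\]
which proves \eqref{eq:planesum}. \qed

\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}

Steps 1--4 show that for all $x_1,\dots,x_N\in K$,
\begin{equation}\label{eq:gauss}
\E\sup_{q\in\mathcal Q}\ \sup_{f\in\Lip(q)}\frac{|\sum_i\gamma_if(x_i)|}{N\rho_N(q)}\le C\kappa .
\end{equation}
We identify a function with its vector of values at these points and write $\|f\|_N^2=N^{-1}\sum_if(x_i)^2$. Sums over $n$ run over dyadic integers.

\emph{Step 1: the approximating spaces.} As in \cite{Boe}, we handle linear functionals with the majorizing measure theorem \cite[Theorem~2.4.1]{Tal}. It states that for a centered Gaussian process $(X_t)_{t\in T}$ with its $L^2$-distance $d$, there are sets $T_j\subseteq T$ with $|T_j|\le2^{2^j}$ and
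\[
\sup_{t\in T}\sum_{j\ge0}2^{j/2}d(t,T_j)\le C\,\E\sup_{t\in T}X_t .
\]
Apply it to $X_\varphi=N^{-1/2}\sum_i\gamma_i\varphi(x_i)$ on $T=K^\circ$. The distance is $\|\cdot\|_N$, and the expected supremum is at most $\kappa$.

For real $t\ge1$, let $\pi_t\varphi$ be a nearest point to $\varphi$ in $T_{\lfloor\log_2t\rfloor}$. For $0<t<1$, let $\pi_t\varphi=0$. Then $\pi_t$ takes at most $2^t$ values, all in $K^\circ$. The error $\Delta_t(\varphi)=\|\varphi-\pi_t\varphi\|_N$ satisfies
\begin{equation}\label{eq:mm}
\sum_n\sqrt n\,\Delta_n(\varphi)\le C\kappa,\qquad\Delta_t(\varphi)\le C\kappa/\sqrt t\qquad(\varphi\in K^\circ,\ t>0).
\end{equation}

For dyadic $n$, put $k=9(\lfloor n^{1/9}\rfloor+1)\le18n^{1/9}$. Consider the maps
\begin{equation}\label{eq:Utilde}
\widetilde U=(\pi_n\psi_1,\ \pi_n\psi_2,\ \pi_{n/k}\psi_3,\dots,\pi_{n/k}\psi_d),\qquad2\le d\le k,\quad\psi_j\in K^\circ .
\end{equation}
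There are at most $k2^{3n}$ of them, and each sends $K$ into $[-1,1]^d$. For each $\widetilde U$ and each partition from Lemma~\ref{lem:quant}, form the linear space of functions $G\circ\widetilde U$ with $G$ constant on cells. When $d=2$, do the same for each partition from Lemma~\ref{lem:plane}, with $G$ affine on cells.

Let $\mathcal V_n$ be the collection of these spaces. It has at most $e^{Cn}$ members, each of dimension at most $Cn$, and it does not depend on $q$ or $f$. Let $\mathcal E_n(f)$ be the $\|\cdot\|_N$-distance from $f$ to their union. We shall prove that
\begin{equation}\label{eq:approx}
\|f\|_N+\sum_{n\le N}\sqrt n\,\mathcal E_n(f)\le C\kappa\sqrt N\rho_N(q)\qquad(q\in\mathcal Q,\ f\in\Lip(q)).
\end{equation}
By homogeneity we may take $s_1=1$, so that $\|f\|_N\le1$.

\emph{Step 2: levels with $ns_3^2\le s_2$.} Put $U=(\varphi_1,s_2\varphi_2)$ and $F(y)=f(y_1v_1+2y_2v_2/s_2)$, omitting the second term if $s_2=0$. Then $F$ is $3$-Lipschitz, and $|f-F\circ U|\le4s_3$ on $K$ by \eqref{eq:decomp}.

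Apply Lemma~\ref{lem:plane} to $F/3$, with $s=s_2$ and $\nu=N^{-1}\sum_i\delta_{Ux_i}$. Use \eqref{eq:stable} with $y=Ux_i$ and $y'=\widetilde Ux_i$, where $\widetilde U=(\pi_n\varphi_1,\pi_n(s_2\varphi_2))$. This gives
\[
\mathcal E_n(f)\le C\big(s_3+\|\Gamma_n\|_{L^2(\nu)}+\Delta_n(\varphi_1)+\Delta_n(s_2\varphi_2)\big).
\]
On these levels, the geometric sum $\sum\sqrt n\,s_3$ is at most $C$. By \eqref{eq:planesum} and \eqref{eq:mm}, they contribute at most $C(\kappa+\sqrt{s_2\log N})$ to \eqref{eq:approx}.

\emph{Step 3: levels with $ns_3^2>s_2$.} Here $s_3>0$. Let $d=2+\dim(E_3/E_k)\le k$. By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply this to $E_3/E_k$ with the quotient norm. We obtain vectors $v_3',\dots,v_d'\in K\cap E_3$ and biorthogonal functionals $\theta_3',\dots,\theta_d'$ on $E_3$ that vanish on $E_k$ and have norm one.

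Put $\varphi_j=\frac14\theta_j'\circ\Pi\in K^\circ$ for $j\ge3$, and $U=(\varphi_1,\dots,\varphi_d)$. Then $\ker U=E_k$, and $U$ sends $v_1,2v_2,4v_3',\dots,4v_d'$ to the standard basis of $\R^d$. Hence the seminorm
\[
p(y)=\inf\{q(x)+s_k\|x\|_K:\ Ux=y\}
\]
satisfies
\begin{equation}\label{eq:p}
p(y)\le8\Big(|y_1|+|y_2|+s_3\sum_{j\ge3}|y_j|\Big).
\end{equation}
If $Ux'=Ux$, then $x-x'\in E_k$, so $q(x)\le q(x')+s_k\|x'\|_K+s_k\|x\|_K$. It follows that
\begin{equation}\label{eq:pq}
|p(Ux)-q(x)|\le s_k\|x\|_K .
\end{equation}
By Lemma~\ref{lem:pack}(b), we get $e_n(UK,p)\le e_n+2s_k\le19e_n$ and $1/n\le e_n$.

The function $F(y)=\min_{x\in K}[f(x)+p(y-Ux)]$ is $1$-Lipschitz for $p$. By \eqref{eq:pq}, it satisfies $f-2s_k\le F\circ U\le f$ on $K$. Take $\chi$ from Lemma~\ref{lem:quant} with $L=UK$, and take $\widetilde U$ from \eqref{eq:Utilde} with $\psi_j=\varphi_j$. Then $F\circ\chi\circ\widetilde U$ lies in a member of $\mathcal V_n$. For $x\in K$ we have $\dist_p(\widetilde Ux,L)\le p(Ux-\widetilde Ux)$, so
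\[
|f(x)-F(\chi(\widetilde Ux))|\le C\big(e_n+p(Ux-\widetilde Ux)\big).
\]
By \eqref{eq:p} and \eqref{eq:mm},
\[
\mathcal E_n(f)\le C\big(e_n+\Delta_n(\varphi_1)+\Delta_n(\varphi_2)+\kappa s_3k\sqrt{k/n}\big).
\]
Lemma~\ref{lem:pack}(b) gives $s_3k\sqrt{k/n}\le Cs_3n^{-1/3}\le Ce_n$. Lemma~\ref{lem:pack}(c) gives $\sqrt n\,e_n\le Cn^{1/6}N^{1/3}e_N$. The functionals $\varphi_1,\varphi_2$ do not depend on $n$, so \eqref{eq:mm} applies to them. These levels therefore contribute at most $C\kappa(1+\sqrt Ne_N)$. Together with Step 2 and Lemma~\ref{lem:pack}(a), this proves \eqref{eq:approx}.

\emph{Step 4: chaining.} Let $n'$ be the least dyadic integer greater than $N$. For this step, let $\mathcal V_{n'}$ consist of $\R^N$ alone and $\mathcal V_{1/2}$ of the zero space alone. Put $\gamma=(\gamma_1,\dots,\gamma_N)$, write $P_W$ for the orthogonal projection onto $W$, and define
\[
Y=\max_{1\le n\le n'}\ \max_{V\in\mathcal V_n,\ V'\in\mathcal V_{n/2}}\ \|P_{V+V'}\gamma\|/\sqrt n .
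\]
Since $\E\exp(\|P_W\gamma\|^2/4)=2^{\dim W/2}$, a union bound gives $\Pr\{Y>t\}\le\sum_ne^{Cn-t^2n/4}$. Thus $\E Y\le C$.

Let $f_n$ be a nearest point to $f$ in the union of $\mathcal V_n$. Then $f=\sum_{1\le n\le n'}(f_n-f_{n/2})$, and so
\[
\Big|\sum_i\gamma_if(x_i)\Big|\le Y\sqrt N\sum_{1\le n\le n'}\sqrt n\,\|f_n-f_{n/2}\|_N
\le CY\sqrt N\Big(\|f\|_N+\sum_{n\le N}\sqrt n\,\mathcal E_n(f)\Big).
\]
With \eqref{eq:approx}, this proves \eqref{eq:gauss}.

\emph{Step 5: unbounded samples.} The functions $f/\rho_N(q)$ have a common Lipschitz constant and vanish at the origin, so the suprema below are measurable and integrable. By \eqref{eq:KR} and Gaussian symmetrization \cite{LT}, the left side of \eqref{eq:exp} is at most
\[
\sqrt{2\pi}\ \E\sup_q\sup_{f\in\Lip(q)}\frac{|\sum_i\gamma_if(\w^i)|}{N\rho_N(q)} .
\]
As in \cite{FG}, split the samples into the shells $2^{j-1}<\|\w^i\|_K\le2^j$, $j\in\mathbb Z$. Samples at the origin contribute nothing. Let $N_j$ be the number of samples in shell $j$.

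The class $\Lip(q)$ is invariant under $f\mapsto2^{-j}f(2^j\cdot)$, so \eqref{eq:gauss} applies to each nonempty shell conditionally on the sample. By Lemma~\ref{lem:pack}(c), shell $j$ contributes at most
\[
C\kappa2^j\sup_q\frac{N_j\rho_{N_j}(q)}{N\rho_N(q)}\le C\kappa2^j\sqrt{N_j/N}.
\]
By Jensen's inequality, the expected total is at most $C\kappa\sum_j2^j\sqrt{\PP\{\|\w\|_K>2^{j-1}\}}\le4C\kappa J(\PP)$. This proves \eqref{eq:exp}.

If $q$ is fixed, there is only one map $U$ at each level. We can then build $\mathcal V_n$ with $\widetilde U=U$, and the same proof has no factor $\kappa$.

\emph{Step 6: necessity of $\kappa$.} Choose finitely many nonzero $x_i$ with $\sum_i\|x_i\|_K^2=1$ and $\E\|\sum_i\gamma_ix_i\|_K\ge\kappa/2$. Let $\PP$ give mass $\|x_i\|_K^2/2$ to each of $\pm x_i/\|x_i\|_K$. It has mean zero, covariance $\sum_ix_ix_i^\top$, and $J(\PP)=1$.

Let $\overline\w$ be the sample mean. If $\varphi$ is a functional of norm one and $q=|\varphi|$, then $\rho_N(q)\le3/\sqrt N$ and $d_W^q(\PP,\PN)\ge|\varphi(\overline\w)|$. The supremum in \eqref{eq:exp} is therefore at least $\sqrt N\|\overline\w\|_K/3$. The central limit theorem and Fatou's lemma give the bound $\kappa/6$. \qed

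\section{Proof of Theorem \ref{thm:prob}}\label{app:prob}

By scaling, take $R=1$. Put $t=\log(1/\beta)$. Since $x\le1+x^a$ for $x\ge0$, we have $\E e^{\|\w\|_K}\le2e$, and hence $J(\PP)\le C$. By Theorem~\ref{thm:exp} and Markov's inequality, there is a universal $C_1$ such that
\[
Y=\sup_{\sigma_1(q)=1}\big[d_W^q(\PP,\PN)-C_1\kappa\rho_N(q)\big]
\]
satisfies $\Pr\{Y\le0\}\ge1/2$.

Moving one sample by a vector $x$ changes $Y$ by at most $\|x\|_K/N$. The Doob martingale differences $D_i$ of $Y$ therefore obey $N|D_i|\le\|\w^i\|_K+\E\|\w\|_K$. In particular $\operatorname{Var}Y\le C/N$, and Chebyshev's inequality gives $\E Y\le C/\sqrt N$.

For $0\le\lambda\le1$ we have $e^{\lambda x}\le1+\lambda x+\lambda^2e^{|x|}$. Thus $\E[e^{\lambda ND_i}\mid\w^1,\dots,\w^{i-1}]\le e^{C\lambda^2}$, and
\[
\Pr\{Y-\E Y>(C+1)\lambda\}\le e^{-N\lambda^2}.
\]
If $t\le N$, take $\lambda=\sqrt{t/N}$. The claim follows by homogeneity in $q$, because $\rho_N\ge\sigma_1/\sqrt N$.

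If $t>N$, use the bound
\[
d_W^q(\PP,\PN)\le\sigma_1(q)\Big[\E\|\w\|_K+\Big(\frac1N\sum_i\|\w^i\|_K^a\Big)^{1/a}\Big].
\]
By Markov's inequality for $\exp(\sum_i\|\w^i\|_K^a)$, the inner average is at most $\log2+t/N$ with probability at least $1-e^{-t}$. The bracket is then at most $C(t/N)^{1/a}$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Take $R=1$ and put $t=\log(1/\beta)$. Every law on $K/2$ belongs to $\mathcal P_{a,1}$. Call a number $\delta$ \emph{unavoidable} if some $\PP\in\mathcal P_{a,1}$ has $\PP^N\{d_W^q(\PP,\widetilde\PP)\ge\delta\}>\beta$. It suffices to show that a universal positive multiple of each term of the claimed bound is unavoidable.

\emph{Step 1: the case $t>N$.} Here $\widetilde\PP=\PN$. Put $x=t/(2N)>1/2$. Let $\PP$ give mass $e^{-x}$ to $x^{1/a}v_1$ and the remaining mass to $0$. Then $\PP\in\mathcal P_{a,1}$. With probability $e^{-Nx}=\sqrt\beta>\beta$ no sample is zero, and then
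\[
d_W^q(\PP,\PN)=(1-e^{-x})x^{1/a}\sigma_1\ge c\,\sigma_1(t/N)^{1/a}.
\]
Since $\rho_N\le C\sigma_1$, this case is complete. From now on $t\le N$.

\emph{Step 2: the confidence term.} Put $\lambda=\frac14\sqrt{t/N}$. Let $\PP_0$ and $\PP_1$ be the laws on $\{0,v_1/2\}$ that give $v_1/2$ the masses $\frac12$ and $\frac12+\lambda$. Their distance is $\lambda\sigma_1/2$, and $\mathrm{KL}(\PP_1\|\PP_0)\le4\lambda^2$. The Bretagnolle--Huber inequality \cite[Chapter~2]{Tsy} gives, for every event $\mathcal A$,
\[
\PP_0^N(\mathcal A)+\PP_1^N(\mathcal A^c)\ge\tfrac12e^{-N\,\mathrm{KL}(\PP_1\|\PP_0)}\ge\tfrac12\beta^{1/4}>2\beta .
\]
Take $\mathcal A=\{d_W^q(\PP_0,\widetilde\PP)\ge\lambda\sigma_1/4\}$. By the triangle inequality, $\sigma_1\sqrt{t/N}/16$ is unavoidable. As $t\ge1$, so is $\sigma_1/(16\sqrt N)$.

\emph{Step 3: reduction to empirical measures.} Let $\QQ$ be a law on $K/2$, let $\widehat\QQ_N$ be its empirical measure, and put $\mu=\E\,d_W^q(\QQ,\widehat\QQ_N)$. We show that $\mu/64$ is unavoidable. By Step 2 we may assume $\mu\ge4\sigma_1/\sqrt N$.

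Draw $X=(X_1,\dots,X_{2N})$ i.i.d.\ from $\QQ$, and let $\PP_X=(2N)^{-1}\sum_i\delta_{X_i}$. Generate the data from $\PP_X$ by drawing $N$ independent uniform indices. Let $S$ consist of the first $N$ indices that were not drawn. Obtain $X'$ from $X$ by resampling the entries in $S$ independently. The pairs $(X,\text{data})$ and $(X',\text{data})$ then have the same law.

By \eqref{eq:KR}, $d_W^q(\PP_X,\PP_{X'})=D/2$, where $D$ is the distance between two independent copies of $\widehat\QQ_N$. Jensen's inequality gives $\E D\ge\mu$. Each of the $2N$ points affects $D$ by at most $\sigma_1/N$, so the Efron--Stein inequality gives $\operatorname{Var}D\le\sigma_1^2/N$. Hence $\Pr\{D\ge\mu/2\}\ge3/4$.

On this event, $\widetilde\PP$ is at distance at least $\mu/8$ from $\PP_X$ or from $\PP_{X'}$. By symmetry,
\[
\Pr\{d_W^q(\PP_X,\widetilde\PP)\ge\mu/8\}\ge3/8>\beta .
\]
The same bound holds conditionally on some realization of $X$, which proves the claim.

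\emph{Step 4: the packing term.} Let $\QQ$ be uniform on $N+1$ points of $K/2$ that are $e_N/2$-separated. The expected mass of the points missed by the sample is $(1-\frac1{N+1})^N\ge1/3$. This mass must travel at least $e_N/2$, so $\mu\ge e_N/6$.

\emph{Step 5: the planar term.} By Step 2 and Lemma~\ref{lem:pack}(a), we may assume that $s_2\log N>s_1$ and that $N$ exceeds a universal constant. Put $k=\lfloor s_1/s_2\rfloor\le\log N$. Let $\mathbb U$ be uniform on the union of the squares $[2j,2j+1]\times[0,1]$, $0\le j<k$. Let $\QQ$ be its image under
\[
\Phi(y)=\tfrac18\big((s_2/s_1)y_1v_1+y_2v_2\big).
\]
Then $\QQ$ is supported on $K/2$, and $q(\Phi y)\ge cs_2\|y\|$ by Lemma~\ref{lem:pack}(a). Thus $\mu\ge cs_2\,\E\,d_W(\mathbb U,\widehat{\mathbb U}_N)$.

Let $N_j$ be the number of samples in square $j$. Let $W_j$ be the Wasserstein distance between their empirical measure and the uniform law on that square, with $W_j=0$ if $N_j=0$. On each square choose an optimal $1$-Lipschitz potential with Lebesgue mean zero, taking zero if $N_j=0$. These potentials are bounded by $\sqrt2$, and the squares are at distance at least $1$. Together they form a $2\sqrt2$-Lipschitz function, so
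\[
d_W(\mathbb U,\widehat{\mathbb U}_N)\ge\frac1{2\sqrt2\,N}\sum_jN_jW_j .
\]

The lower bound of Ajtai, Koml\'os and Tusn\'ady \cite{AKT} states that the empirical measure of $n$ independent uniform points in the unit square has expected distance at least $c\sqrt{\log n/n}$ from the uniform law. (Its two-sample form implies this one by the triangle inequality.) By Chebyshev's inequality, each $N_j$ is at least $N/(2k)\ge\sqrt N$ with probability at least $1/2$. Conditioning on the counts gives
\[
\mu\ge cs_2\,\frac kN\sqrt{\frac Nk\log N}\ge c\sqrt{\frac{s_1s_2\log N}N}\ge c\sqrt{\frac{\sigma_1\sigma_2\log N}N}.
\]
Applying Step 3 to the laws of Steps 4 and 5 completes the proof. \qed

\end{document}
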